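# Lower Bounds on Representing Equivalence Classes of Directed Cyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov equivalence class of an acyclic graph can be drawn by placing marks on pairs of variables, even when some variables are hidden. Richardson's (1996) discovery algorithm for cyclic graphs also marks triples, and assumes that nothing is hidden. Can the triples be removed, or hidden variables admitted? This paper answers both questions under d-separation, for all representations that list marked tuples of observed variables and respect renaming. The marks may have any meaning. Without hidden variables, triples are necessary, and Richardson's partial ancestral graphs have optimal worst-case size, up to a constant factor, for every degree bound of at least three. With hidden variables, tuples of linear length are necessary, and exponentially many of them, already at degree four. I also show that, without hidden variables, the largest number of classes on $n$ variables compatible with given adjacencies and a given ancestor relation is $2^{n^2/2-\Theta(n^{3/2}\sqrt{\log n})}$.

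## 1 MODELS WITH FEEDBACK

Graphs are directed and have no self-edges. They may contain both $a\to b$ and $b\to a$. A graph has *degree at most $r$* if every vertex shares edges with at most $r$ others. A *source* is a vertex with no parents. A *component* is a strongly connected component, and a *loop* is a component with more than one vertex. Logarithms are to base two.

Every vertex is its own ancestor. The set of ancestors of a set $S$ is $\mathrm{An}(S)$, and $S$ is *ancestral* if $\mathrm{An}(S)=S$. The *family* of a vertex consists of that vertex and its parents. For ancestral $S$, the *moral graph* $M(S)$ is the undirected graph on $S$ in which the family of each vertex of $S$ is made a clique. I use d-separation in the following form.

**Fact 1** (Spirtes 1995; Koster 1996). Disjoint sets $X$ and $Y$ are d-separated given a third disjoint set $Z$ if and only if $Z$ separates them in $M(\mathrm{An}(X\cup Y\cup Z))$.

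**Definition:** Model

Let $V$ be a set of $n$ *observed* vertices of $G$. Any other vertices are *hidden*. The *model* $I(G)$ is the set of d-separation statements among subsets of $V$ that hold in $G$. Graphs with the same model are *Markov equivalent*.

These statements are the conditional independencies entailed by the linear structural equation model with graph $G$ and independent errors (Spirtes 1995). Under faithfulness, $I(G)$ is exactly what an independence oracle reveals.

### 1.1 ADJACENCY

Suppose nothing is hidden. Following Richardson, two vertices are *adjacent* if no set d-separates them.

**Fact 2** (Richardson 1996, Corollary A). Two vertices are adjacent if and only if they share an edge, or have a common child that is an ancestor of one of them.

Thus, of two adjacent vertices, one is an ancestor of the other. If $a$ is adjacent to $b$ and $b$ is not an ancestor of $a$, then $a$ has a child in the component of $b$. At degree at most $r$, a vertex is adjacent to at most $r^2$ others.

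**Fact 3** (compare Richardson 1996, Lemmas 8 and 9). Let $a,b,c$ be distinct, with $a$ and $c$ non-adjacent. Some set containing $b$ d-separates $a$ from $c$ if and only if $b$ is not a descendant of a common child of $a$ and $c$.

Indeed, if $b$ is such a descendant, then $a$ and $c$ are joined in the moral graph of Fact 1. Otherwise $\mathrm{An}(\{a,b,c\})\setminus\{a,c\}$ separates them.

## 2 REPRESENTATION

### 2.1 THE REPRESENTATION PROBLEM

**Definition:** Scheme

An *entry* is a finite sequence of observed variables together with a *mark* from an arbitrary alphabet. Consider a collection of models that is closed under permutations of $V$. A *scheme* $\Phi$ assigns a finite set of entries to each model in the collection, in such a way that

$$\Phi(\pi I)=\pi\,\Phi(I)\qquad\text{for every permutation }\pi\text{ of }V.$$

Here $\pi$ renames variables and leaves marks unchanged. The scheme is *complete* if different models receive different sets. Its *arity* is the greatest length of an entry. Its *size* is the greatest number of entries assigned to one model.

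A mark may express any property of the whole model, however hard to compute, and may be placed on non-adjacent variables. The displayed condition only forbids dependence on the names of the variables. The problem is to find the least arity and size of a complete scheme.

Two kinds of output lie outside this definition: an arbitrarily chosen member of the class, and a diagram with auxiliary vertices. The bounds on schemes do not apply to them.

### 2.2 PARTIAL ANCESTRAL GRAPHS

Arity two suffices for acyclic graphs (Verma and Pearl 1990; Andersson *et al.* 1997). It still suffices when they have hidden variables (Zhang 2008; Ali *et al.* 2009). It also suffices for cyclic graphs with hidden variables if d-separation is replaced by σ-separation (Mooij and Claassen 2020).

For d-separation with cycles, Richardson's CCD algorithm outputs a partial ancestral graph (PAG), which has marks on triples as well. Call $\langle a,b,c\rangle$ an *unshielded collider* if $b$ is adjacent to the non-adjacent vertices $a,c$ and is an ancestor of neither. It is *dotted* if $b$ is not a descendant of a common child of $a$ and $c$. The choices made by CCD may depend on the order of the variables, so I use a version of the PAG that involves no choices.

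**Definition:** The scheme $\Psi$

For the model $I$ of a graph without hidden variables, $\Psi(I)$ records:

(i) each adjacent pair;

(ii) an *arrowhead* at $b$ on an adjacent pair $a,b$, if $b$ is an ancestor of $a$ in no graph on $V$ with model $I$;

(iii) each dotted collider.

Section 4.2 checks that $\Psi$ is well defined and complete. That upper bound is essentially Richardson's.

Claassen and Mooij (2023) point out that the dotted marks are an essential part of the cyclic PAG. This leaves open whether some richer vocabulary for pairs could replace them. They also observe that Strobl's (2019) extension to hidden variables is not guaranteed to identify the class. They conjecture that their characterization of equivalence extends to hidden confounders by means of "(virtual) collider triples with order". I know of no earlier lower bound that applies to every vocabulary.

## 3 BOUNDS ON REPRESENTATIONS

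### 3.1 ARITY AND SIZE

**Theorem 1 (Triples are necessary).** For graphs without hidden variables on $n\ge 8$ vertices, the least arity of a complete scheme is three. Arity two fails already for graphs of degree at most three with two loops. It suffices for graphs whose loops are totally ordered by ancestry.

**Theorem 2 (The PAG has optimal size).** Let $n\ge8$ and $r\ge3$. For graphs of degree at most $r$ without hidden variables, the least size of a complete scheme, of any arity, is

$$\Theta\big(n\cdot\min(r^4,n^2)\big).$$

The implied constants are absolute, and $\Psi$ attains the bound.

**Theorem 3 (Hidden variables).** Let $n\ge6$ and $m=\lfloor (n-2)/4\rfloor$. Every complete scheme for graphs with hidden variables and $n$ observed variables has arity at least $m$ and size at least $2^{m-1}$. This holds already for graphs of degree at most four in which all loops have two vertices and all hidden vertices are sources. The size bound persists if entries may be sequences of *sets* of variables. Conversely, arity $\lfloor n/2\rfloor+1$ always suffices.

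The least arity under d-separation is therefore as follows.

| | No hidden variables | Hidden variables |
|---|---|---|
| Acyclic | 2 | 2 |
| Cyclic | 3 | $\Theta(n)$ |

Suppose a theorem says that two graphs are equivalent exactly when they have the same lists of certain tuples of observed variables, defined without reference to names. Those lists form a complete scheme. The characterization of Claassen and Mooij has this form, with tuples of length at most four. Theorem 3 therefore refutes their conjecture, if it is read as asking for a characterization of the same form with tuples of any bounded length. No complexity assumption is needed.

The arity bounds also constrain algorithms that depend on the order of the variables. Suppose each mark asserts a name-independent property of the model and the marked variables. Listing all true assertions of a given arity is a scheme. Below the stated arities, there are consequently two different models that satisfy exactly the same assertions.

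The proofs are given in §4.

### 3.2 AN EXAMPLE ON EIGHT VERTICES

Take sources $x_0,x_1,y_0,y_1$ and two loops $K^\alpha=\{z_{\alpha0},z_{\alpha1}\}$, for $\alpha=0,1$. The parents of $z_{\alpha\beta}$ are $x_\beta$, $y_{\alpha+\beta}$ and the other vertex of its loop. Greek indices are added modulo two.

```
   x0 → z00 ← y0          x0 → z10 ← y1
         ⇅                      ⇅
   x1 → z01 ← y1          x1 → z11 ← y0
```
*Figure 1: The graph, with each source drawn twice.*

Call its model $I$. Conditioning on $K^0$ links $x_0$ with $y_0$ and $x_1$ with $y_1$. Conditioning on $K^1$ links them crosswise. Exchanging the two loops therefore gives a different model $J$.

Exchanging only the $x$'s gives the same $J$, and so does exchanging only the $y$'s. Any two variables are left fixed by one of these three exchanges. Hence no mark on a pair distinguishes $I$ from $J$.

Theorem 3 comes from joining copies of this graph in series and hiding the shared sources. The idea of a twist that can be moved but not removed is due to Cai, Fürer and Immerman (1992). The accompanying symmetry argument is the one behind Wielandt's (1969) $k$-closure of a permutation group. What is shown here is that d-separation through feedback loops can realize such twists.

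### 3.3 INFORMATION MISSED BY PAIRS

Adjacencies and ancestral relations determine an acyclic graph outright. With cycles they can leave almost one bit per pair of variables undetermined, even about the equivalence class.

**Theorem 4 (Ancestral information).** Let $N(n)$ be the largest number of pairwise inequivalent graphs on $n$ vertices, none hidden, that share their adjacencies and their ancestor relation. Then

$$\log N(n)=\frac{n^2}{2}-\Theta\big(n^{3/2}\sqrt{\log n}\big).$$

No other fixed vocabulary for pairs avoids a quadratic loss.

**Theorem 5 (Fixed alphabets).** For each $q\geq1$ there is $c_q>0$ such that the following holds for large $n$. Every scheme of arity at most two with $q$ marks, for graphs without hidden variables, assigns the same entries to some $2^{c_qn^2}$ different models.

For comparison, there are fewer than $2^{n^2}$ such graphs in all.

## 4 PROOFS

### 4.1 SYMMETRY

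A *symmetry* of $I$ is a permutation $\pi$ with $\pi I=I$.

**Lemma 1:** Let $\Phi$ be a scheme, and let $J=\tau I$ for a permutation $\tau$.

(a) If an entry is fixed by some permutation taking $I$ to $J$, it lies in both of $\Phi(I),\Phi(J)$ or in neither.

(b) If $\Phi$ is complete and $J\ne I$, some entry lies in $\Phi(I)\setminus\Phi(J)$.

(c) $\Phi(I)$ is closed under the symmetries of $I$.

**Proof:** Parts (a) and (c) follow from $\Phi(\pi I)=\pi\Phi(I)$. In (b), the two finite sets are different and have the same cardinality. ∴

For a loop $K$, let $P_K$ be the set of sources with a child in $K$. The *marriage graph* of $K$ joins two vertices of $P_K$ when they have a common child in $K$. Call a graph *two-level* if:

(i) every vertex is a source or lies on a loop;

(ii) no edge joins different loops;

(iii) for each loop $K$, every pair from $K\cup P_K$ with a member in $K$ lies in the family of some vertex of $K$.

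Condition (iii) holds automatically if each loop contains all possible edges.

**Lemma 2:** The d-separations of a two-level graph on a given vertex set are determined by its loops $K$, the sets $P_K$ and the marriage graphs. In particular, permuting the vertices within a loop preserves them.

**Proof:** The loops and the sets $P_K$ determine the ancestor relation. For ancestral $S$, each loop $K\subseteq S$ contributes to $M(S)$ its marriage graph and all the pairs named in (iii). There are no other edges. Now apply Fact 1. ∴

### 4.2 COMPLETENESS OF Ψ

Nothing is hidden in this subsection. A *chordless path* is a sequence of distinct vertices in which two are adjacent exactly when they are consecutive. It is a *U-path* if its interior is non-empty, lies in one component, and contains no ancestor of either endpoint. The U-paths with three vertices are the unshielded colliders.

I use the following consequence of the Cyclic Equivalence Theorem.

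**Fact 4** (Richardson 1997; Claassen and Mooij 2023, Theorem 1). Suppose $G$ and $H$ have the same adjacencies, U-paths and dotted colliders. Suppose also that, whenever $b$ is interior to a U-path from $a$ to $c$ and $\langle a,d,c\rangle$ is dotted, $b$ is an ancestor of $d$ in both graphs or in neither. Then $G$ and $H$ are Markov equivalent.

**Lemma 3:** Let $U$ be a U-path from $a$ to $c$ in $H$. Let $S$ be an ancestral set that contains $a$ and $c$, but no common child of theirs and no interior vertex of $U$. If $w$ is a descendant in $H$ of the interior of $U$, then $w\notin\mathrm{An}(S)$ in every graph equivalent to $H$.

**Proof:** Put $Z=S\setminus\{a,c\}$. The vertices $a,c$ are not joined in $M(S)$, so $Z$ d-separates them. The component $K$ containing the interior of $U$ is disjoint from $S$, and $w\notin S$. By Fact 2, both $a$ and $c$ have a child in $K$.

In $M(\mathrm{An}(S\cup\{w\}))$ there is a path from $a$ to $c$ with interior in $K\setminus\{w\}$. This is clear if $w\notin K$. If $w\in K$, follow directed paths from $a$ and from $c$ through $K$ to $w$. Their penultimate vertices are parents of $w$, so they are equal or joined. Thus $Z\cup\{w\}$ does not d-separate $a$ from $c$.

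Suppose $w\in\mathrm{An}(S)$ in an equivalent graph. Fact 1 would then evaluate both statements in the same moral graph. But enlarging a separator in an undirected graph preserves separation. ∴

Taking $S=\mathrm{An}(\{a,c\})$ shows that both end pairs of a U-path carry arrowheads pointing into its interior. So equivalent graphs have the same unshielded colliders. By Fact 3 the same ones are dotted, and $\Psi$ is well defined.

**Lemma 4:** Let $v_0,\dots,v_{k+1}$ be chordless, with $k\ge1$. If $v_1$ is not an ancestor of $v_0$, and $v_k$ is not an ancestor of $v_{k+1}$, then some subpath is a U-path.

**Proof:** Choose $1\le i\le j\le k$ with $j-i$ least such that $v_i$ is not an ancestor of $v_{i-1}$ and $v_j$ is not an ancestor of $v_{j+1}$. By minimality, consecutive vertices among $v_i,\dots,v_j$ are ancestors of each other. So $v_{i-1},\dots,v_{j+1}$ is a U-path. ∴

**Lemma 5:** $\Psi$ is complete.

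**Proof:** Suppose $G$ and $H$ receive the same entries. They have the same adjacencies and dotted colliders, and every recorded arrowhead is true of both.

Take a U-path of $G$. Its two arrowheads are true of $H$, so by Lemma 4 some subpath is a U-path of $H$. The arrowheads of that subpath are true of $G$. Since the original interior lies in one component of $G$, the subpath is the whole path. By symmetry, the graphs have the same U-paths.

It remains to check the last condition of Fact 4. Suppose, with its notation, that $b$ is an ancestor of $d$ in $G$ but not in $H$. Let $S=\mathrm{An}_H(\{a,c,d\})$. In $H$, this set contains no common child of $a$ and $c$. Let $B$ consist of the vertices outside $S$ that are interior to some U-path from $a$ to $c$. Then $b\in B$.

Choose a shortest sequence $v_0,\dots,v_k$ from $B$ to $S$ in which each vertex is adjacent to the next and is its ancestor in $G$. One exists, because $G$ has a directed path from $b$ to $d$. Only $v_0$ lies in $B$, and only $v_k$ lies in $S$. Let $U$ be a U-path from $a$ to $c$ through $v_0$. Its whole interior lies in $B$.

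Let $i$ be least such that $v_i$ is not an ancestor of $v_{i+1}$ in $H$. Such an $i$ exists because $v_0\notin S$. In $H$, the vertex $v_i$ is a descendant of $v_0$.

**Case 1:** $i+1=k$. Lemma 3 gives an arrowhead at $v_i$ on the pair $v_i,v_k$. This arrowhead is false of $G$, a contradiction.

**Case 2:** $i+1<k$. If $v_{i+1}$ were adjacent to both $a$ and $c$, it would lie in $B$. So assume, by symmetry, that it is not adjacent to $a$.

Follow $U$ from $a$ to $v_0$ and continue through $v_1,\dots,v_{i+1}$. Shortcut this sequence to a chordless path $Q$ from $a$ to $v_{i+1}$. The interior of $Q$ is non-empty, and in $G$ each vertex of $Q$ is an ancestor of the next.

The second vertex of $Q$ lies outside $S$, so it is not an ancestor of $a$ in $H$. Let $w$ be the penultimate vertex. By minimality of $k$, either $w=v_i$, or else $i=0$ and $w$ is interior to $U$. In both cases $w$ lies in the component of $v_i$ in $H$, so it is not an ancestor of $v_{i+1}$ in $H$.

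By Lemma 4, $Q$ contains a U-path of $H$, hence of $G$. This is impossible, since in $G$ each vertex of $Q$ is an ancestor of the next. ∴

### 4.3 PROOF OF THEOREM 1

Arity three suffices by Lemma 5.

For the lower bound, add isolated vertices to Figure 1 to reach $n$ vertices. The graph is two-level, and the marriage graph of $K^\alpha$ consists of the two edges $x_\beta y_{\alpha+\beta}$. Let $\xi$ exchange the $x$'s, let $\eta$ exchange the $y$'s, and let $\tau$ exchange $z_{0\beta}$ with $z_{1\beta}$ for both $\beta$. Each of these interchanges the marriage graphs of the two loops. By Lemma 2,

$$\xi I=\eta I=\tau I=:J.$$

The set $K^0$ separates $x_0$ from $y_1$ in $I$ but not in $J$. An entry of length at most two is fixed by one of $\xi,\eta,\tau$. By Lemma 1(a), every scheme of arity at most two has $\Phi(I)=\Phi(J)$.

Now consider graphs whose loops are totally ordered. Let $L$ be the set of middle vertices of dotted colliders. These vertices lie on loops, since otherwise Fact 2 would make them common children.

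For $b,b'\in L$, write $b\prec b'$ if there are $a,c$ such that $\langle a,b,c\rangle$ is dotted and $\langle a,b',c\rangle$ is an undotted unshielded collider. Then $b'$ is not an ancestor of $b$. Because the loops are totally ordered, $b\prec b'$ and $b'\prec b$ cannot both hold.

Record the adjacencies, the arrowheads, the set $L$ and the relation $\prec$. Also mark each pair $a,c$ with the number of dotted colliders between them. This is a scheme of arity two.

Two models with the same entries have the same unshielded colliders. Suppose their dotted colliders between some $a$ and $c$ differ. The counts agree, so some $b$ is dotted only in the first model and some $b'$ only in the second. Then $b\prec b'$ and $b'\prec b$, a contradiction. The models are therefore equal by Lemma 5. ∴

### 4.4 PROOF OF THEOREM 2

Each vertex is adjacent to at most $\min(r^2,n)$ others, so $\Psi$ has the stated size.

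For the lower bound, replace each vertex of Figure 1 by a $t\times t$ array of vertices. Call the arrays $X_\beta$, $Y_\beta$ and $Z_{\alpha\beta}$, and put $K^\alpha=Z_{\alpha0}\cup Z_{\alpha1}$. The parents of the vertex in position $(i,j)$ of $Z_{\alpha\beta}$ are all the other vertices in rows $i$ and $j$ of

$$X_\beta,\quad Y_{\alpha+\beta},\quad Z_{\alpha0},\quad Z_{\alpha1}.$$

A vertex has at most $8t$ parents and $4t$ children. For $t=1$ the graph is Figure 1.

Within $K^\alpha$, a vertex in row $i$ reaches every vertex in row $j$ by way of position $(j,i)$. So $K^\alpha$ is a loop. Any two vertices of $X_\beta\cup Y_{\alpha+\beta}\cup K^\alpha$, say in rows $i$ and $j$, lie in the family of position $(i,j)$ of $Z_{\alpha\beta}$. The graph is therefore two-level. The marriage graph of $K^\alpha$ consists of the two cliques $X_\beta\cup Y_{\alpha+\beta}$.

Set

$$t=\max\Big(1,\ \min\big(\lfloor r/12\rfloor,\lfloor\sqrt{n/8}\rfloor\big)\Big).$$

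Take $k=\lfloor n/(8t^2)\rfloor$ disjoint copies, and add isolated vertices to reach $n$. The degree is at most $r$. Let $I$ be the model.

Apply $\xi,\eta,\tau$ to whole arrays in the first copy. As before, all three take $I$ to the same model $J\ne I$. By Lemma 1(a,b), a complete scheme assigns to $I$ an entry containing an $X$-vertex, a $Y$-vertex and a loop vertex of that copy.

By Lemma 2, permutations within arrays are symmetries of $I$. So are permutations of the copies. Under these symmetries the three positions of the entry take at least $kt^6$ different values. By Lemma 1(c),

$$|\Phi(I)|\ge kt^6\ge nt^4/16=\Omega\big(n\min(r^4,n^2)\big).\qquad\therefore$$

### 4.5 PROOF OF THEOREM 3

Take sources $p_{i,\beta}$ for $0\le i\le m$ and $\beta\in\{0,1\}$. For each *stage* $i=1,\dots,m$, take two loops $K_i^\alpha=\{z^i_{\alpha0},z^i_{\alpha1}\}$. The parents of $z^i_{\alpha\beta}$ are

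$$p_{i-1,\beta},\qquad p_{i,\alpha+\beta},\qquad z^i_{\alpha,\beta+1}.$$

This graph is two-level and has degree at most four. Observe the $4m$ loop vertices, together with $p_{0,0}$ and $p_{m,0}$. Hide the other sources, and add isolated observed vertices to reach $n$. Let $I$ be the model on the observed variables.

Let $\tau_i$ exchange $z^i_{0\beta}$ with $z^i_{1\beta}$ for both $\beta$. These permutations are commuting involutions.

**Claim 1:** The model $\tau_iI$ does not depend on $i$.

For $0<i<m$, exchanging $p_{i,0}$ with $p_{i,1}$ interchanges the marriage graphs at stage $i$, and also those at stage $i+1$. Applying $\tau_i\tau_{i+1}$ restores them. By Lemma 2, the composite permutation preserves every d-separation of the full graph. On the observed variables it acts as $\tau_i\tau_{i+1}$. Hence $\tau_i\tau_{i+1}I=I$, which proves the claim.

Call the common model $J$. Every product of an even number of the $\tau_i$ is a symmetry of $I$.

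**Claim 2:** $J\ne I$.

Condition on $Z=K_1^{\alpha_1}\cup\dots\cup K_m^{\alpha_m}$. The relevant ancestral set consists of $Z$ and all the $p_{i,\beta}$. Deleting $Z$ from its moral graph leaves exactly the edges $p_{i-1,\beta}\,p_{i,\alpha_i+\beta}$. These form two disjoint paths. The path starting at $p_{0,0}$ ends at $p_{m,\alpha_1+\dots+\alpha_m}$. Thus

$$Z\text{ d-separates }p_{0,0}\text{ from }p_{m,0}\iff\alpha_1+\dots+\alpha_m\text{ is odd}.$$

In $J$ the parity is reversed, which proves the claim.

Now let $\Phi$ be complete, and choose an entry $e\in\Phi(I)\setminus\Phi(J)$. By Lemma 1(a), no $\tau_i$ fixes $e$. So $e$ contains a vertex from every stage, and has length at least $m$.

Each $\tau_i$ changes the part of $e$ lying in stage $i$ and changes nothing else. The $2^{m-1}$ even products therefore give distinct images of $e$. All of them lie in $\Phi(I)$, by Lemma 1(c). The same count applies if $e$ is a sequence of sets, by intersecting those sets with each stage.

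For the converse, a model is determined by its statements about two single variables $a,b$ and a conditioning set $Z$. Record each such statement by listing $a,b$ followed by the smaller of $Z$ and $V\setminus(Z\cup\{a,b\})$, in every order. Use $Z$ in a tie, and let the mark say which set was listed. This scheme is complete and has arity at most $\lfloor n/2\rfloor+1$. ∴

### 4.6 PROOF OF THEOREM 4

**Lemma 6:** $\log N(n)\ge n^2/2-O(n^{3/2}\sqrt{\log n})$.

**Proof:** Let $n$ be large, $s=\lceil\log n\rceil$ and $t=\lfloor\sqrt{n/s}\rfloor-1$. Form $t$ layers. Each layer has its own sources $w_1,\dots,w_s$ and $t$ loops of size $s$, each containing all possible edges. The $i$th vertex of each loop is a child of that layer's $w_i$. This uses $t(t+1)s\le n$ vertices. Leave the others isolated.

For each loop $K$ and each loop vertex $x$ in an earlier layer, choose any non-empty subset of $K$ to be children of $x$. The ancestor relation does not depend on these choices. By Fact 2, neither do the adjacencies:

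- two loop vertices are adjacent unless they lie in different loops of the same layer;
- each $w_i$ is adjacent precisely to the loop vertices of its own layer.

Fix $x$ and $K$, and a source $w_i$ in the layer of $K$. All common children of $x$ and $w_i$ lie in that layer. So the vertices of $K$ descend from such a common child exactly when $x$ is a parent of the $i$th vertex of $K$. By Fact 3, the model determines every choice. Hence

$$\log N(n)\ge \binom t2t^2s\,\log(2^s-1)=\tfrac12(t^2s)^2\big(1-O(1/t)\big).$$

Since $t^2s\ge n-4\sqrt{ns}$, the lemma follows. ∴

For the upper bound, let $\mathcal G$ be a non-empty set of pairwise inequivalent graphs with common adjacencies and a common ancestor relation. These graphs have the same components, in the same ancestral order. Write

$$\log|\mathcal G|=\binom n2-\Delta.$$

For a component $K$, let $E_K$ be the set of adjacent ordered pairs $(x,v)$ with $v\in K$ and $x\in\mathrm{An}(K)\setminus K$. Put $e_K=|E_K|$. Every edge entering $K$ from outside lies in $E_K$. The number

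$$u=\binom n2-\sum_Ke_K$$

counts the pairs that are non-adjacent or lie in one component.

For $G\in\mathcal G$, let $R_K(G)$ be the set of non-adjacent pairs that have a common child in $K$ but none in $\mathrm{An}(K)\setminus K$. By Fact 2, both members of such a pair lie outside $K$. The sets $R_K(G)$ along any chain of components are disjoint. A *cover* at $K$ is a set of edges of $G$, contained in $E_K$, that gives every pair in $R_K(G)$ a common child.

**Lemma 7:** A list of covers, one at each component, determines the member of $\mathcal G$.

**Proof:** Proceed in ancestral order. To recover $R_K$, take the non-adjacent pairs given a common child by the cover, and remove those in $R_{K'}$ for a proper ancestor $K'$ of $K$. For ancestral $S$, the edges of $M(S)$ are the adjacent pairs in $S$ together with the sets $R_K$ for $K\subseteq S$. By Fact 1, the model is determined. ∴

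**Lemma 8:** $\Delta=\Omega(n^{3/2}\sqrt{\log n})$.

**Proof:** Assume that $n$ is large and $\Delta\le n^{3/2}\log n$. Put $s=(\log n)/4$, and call $K$ *small* if $|K|\le s$.

First use all the edges entering $K$ from outside as its cover. A vertex $x\notin K$ that occurs in $d\ge1$ pairs of $E_K$ must have a child in $K$. So it has at most $2^d-1$ possible sets of children there. If $K$ is small, then

$$\log(2^d-1)\le d-2^{-d}\le d(1-n^{-1/3}).$$

Counting covers, Lemma 7 gives

$$\Delta\ge u+n^{-1/3}\sum_{K\text{ small}}e_K.\tag{1}$$

In particular $u\le\Delta$, and the small components contribute $o(n^2)$ to $\sum e_K$.

Next, for each graph and component, fix a cover $W_K$ with $|W_K|\le2|R_K|$. Two edges for each pair suffice. Choose $G$ uniformly from $\mathcal G$, and put $\rho_K=\mathbb E|W_K|/e_K$, with $\rho_K=0$ if $e_K=0$. Let $h$ be the binary entropy function. Lemma 7, subadditivity of entropy and concavity of $h$ give

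$$\log|\mathcal G|\le\sum_K e_K\,h(\rho_K).$$

Since $h(1/10)<1/2$, the components with $\rho_K<1/10$ contribute at most $2\Delta$ to $\sum e_K$.

Call $K$ *busy* if

$$|K|>s,\qquad \rho_K\ge1/10,\qquad e_K\ge|K|n/10.$$

Components failing the last condition contribute at most $n^2/10$. So the busy components contribute at least $(2/5-o(1))n^2$. Since $e_K\le|K|n$, they contain at least $n/3$ vertices. Each of them satisfies

$$\mathbb E|R_K|\ge e_K/20\ge sn/200.$$

Let $\ell$ be the greatest number of busy components in a chain. Along that chain the sets $R_K$ are disjoint sets of non-adjacent pairs. Taking expectations,

$$\Delta\ge u\ge \ell sn/200.\tag{2}$$

Group the busy components by the length of the longest busy chain ending at them. This gives $\ell$ antichains. Two vertices within one antichain are non-adjacent or share a component. By convexity,

$$\Delta\ge u\ge\frac{n^2}{18\ell}-\frac n2.\tag{3}$$

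Together, (2) and (3) give $\Delta(\Delta+n/2)\ge sn^3/3600$, as required. ∴

Lemmas 6 and 8 prove Theorem 4.

### 4.7 PROOF OF THEOREM 5

Put $p=\lfloor n/(5q+2)\rfloor-1$. Take sources $x_1,\dots,x_p,y_1,\dots,y_p$ and $5q$ loops of size $p+1$, each containing all possible edges. The remaining $O(q)$ vertices are isolated.

In each loop $\{z_0,\dots,z_p\}$, make every $y_j$ a parent of $z_0$. For $i\geq1$, give $z_i$ the parent $x_i$ and an arbitrary subset of the $y_j$. Then $x_i$ and $y_j$ have a common child in that loop exactly when $y_j\to z_i$. By Fact 3, the choices give $2^{5qp^2}$ different models.

By Lemma 2, permutations within loops are symmetries of all these models. For fixed $q$, they have $4p^2+O(p)$ orbits on sequences of length at most two. By Lemma 1(c), each mark is placed on a union of orbits. So the models receive at most $2^{4qp^2+O(p)}$ different sets of entries. One set is therefore shared by at least $2^{qp^2-O(p)}$ models. ∴
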